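# Uniform null controllability in logarithmic time of transport-diffusion equations with analytic hyperbolic velocity and Lipschitz unstable leaves

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the cost of null controllability of a transport-diffusion equation with viscosity $\varepsilon$ when some trajectories of the velocity stay away from the control region. The cost then explodes at every fixed time $T$, and we determine how the explosion depends on $T$ for a class of autonomous real-analytic velocities. The equation is posed on a closed manifold, or on a domain with Neumann conditions and outgoing velocity. We assume that the chain recurrent set is hyperbolic and that the complexified unstable leaves are Lipschitz functions of their base point. This covers analytic Morse–Smale fields in every dimension and geodesic flows of closed analytic surfaces of negative curvature.

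If the control region meets the unstable set of every basic set, the cost is at most $C\exp(Ce^{-\gamma T}/\varepsilon)$. It is therefore bounded in a time of order $\log(1/\varepsilon)$, and this order is optimal whenever a trajectory stays away from the control region. Under strong transversality it suffices that the control region meet every attractor. If its closure misses an attractor, an exponentially long time is needed. For the geodesic flows above, every nonempty open control region works.

## 1. Introduction and main results

A transport equation can only be controlled along the characteristics that cross the control region. A small diffusion restores null controllability from any open set, and the question is at what price. We work in one of two settings:

- **(D)** $\Omega\subset\mathbb R^d$ is a smooth bounded connected open set with boundary $\Gamma$, and $g$ is a smooth Riemannian metric on $\overline\Omega$, for instance the Euclidean one.
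- **(M)** $\Omega$ is a closed connected real-analytic manifold of dimension $d$ with a smooth metric $g$, and $\Gamma=\varnothing$.

Differential operators, integrals and the outward normal $\mathbf n$ refer to $g$. Let $\omega\subset\Omega$ be open and nonempty, let $\omega_T=\omega\times(0,T)$, and let $\mathfrak B$ be a smooth time-independent vector field on $\overline\Omega$. We consider

$$
\partial_ty-\varepsilon\Delta y+\mathfrak B\cdot\nabla y=u\mathbf 1_\omega\ \text{ in }\Omega,\qquad \partial_{\mathbf n}y=0\ \text{ on }\Gamma,\qquad y(0)=y_0. \tag{1.1}
$$

Put $b=-\mathfrak B$. After reversing time, the adjoint system reads

$$
\partial_t\varphi-\varepsilon\Delta\varphi+\operatorname{div}(b\varphi)=0\ \text{ in }\Omega,\qquad \varepsilon\partial_{\mathbf n}\varphi=(b\cdot\mathbf n)\varphi\ \text{ on }\Gamma,\qquad\varphi(0)=\varphi_0. \tag{1.2}
$$

**Notations.** We write $\varphi(t)=S(t)\varphi_0$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\Omega)$ or the associated operator norm, and $B_r$ is the real ball of radius $r$ centered at $0$. The positive constants $C,c,\gamma$ may change from line to line and depend neither on $\varepsilon$ nor on the solution. The viscosity is always small enough.

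**Definition 1.1.** The cost of null controllability of (1.1) is
$$
\mathcal K(\varepsilon,T)=\sup_{\varphi_0\neq0}\frac{\|\varphi(T)\|}{\|\varphi\|_{L^2(\omega_T)}} .
$$

By duality, $\mathcal K$ is the best constant such that every $y_0$ is driven to $0$ at time $T$ by a control with $\|u\|_{L^2(\omega_T)}\le\mathcal K\|y_0\|$. In particular, it is nonincreasing in $T$.

Let $\Phi_t$ be the flow of $b$. Its trajectories are the backward trajectories of $\mathfrak B$. The *flushing condition* of [GL, EBBM2] asks that all of them enter $\omega$ within a fixed time. One equilibrium or closed orbit outside $\omega$ is enough to violate it, however unstable that orbit may be. Our aim is to describe the cost in this situation. We use the following hypotheses.

- **(H1)** $\mathfrak B\cdot\mathbf n>0$ on $\Gamma$.
- **(H2)** $g$ and $\mathfrak B$ are real-analytic in $\Omega$.
- **(H3)** The chain recurrent set of $\Phi_t$ is hyperbolic.

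Hypothesis (H3) means that over this set the tangent bundle has a continuous invariant splitting $\mathbb Rb\oplus E^s\oplus E^u$, with $E^s$ exponentially contracted and $E^u$ exponentially expanded. Equilibria are allowed. The set is then a finite disjoint union of compact invariant transitive sets, the *basic sets* [FH]. The unstable set of a basic set $\Lambda$ is
$$
W^u(\Lambda)=\{x:\operatorname{dist}(\Phi_{-t}x,\Lambda)\to0\text{ as }t\to+\infty\}.
$$
It is the union over $p\in\Lambda$ of the *leaves* $W^{uu}(p)=\{x:\operatorname{dist}(\Phi_{-t}x,\Phi_{-t}p)\to0\}$. We call $\Lambda$ an *attractor* if $W^u(\Lambda)=\Lambda$.

**Definition 1.2.** A basic set $\Lambda$ is *regular* if, locally on $W^u(\Lambda)$ and in analytic charts, there are bounded holomorphic maps $\gamma_p$ from the unit ball of $\mathbb C^{\dim E^u}$ to $\mathbb C^d$ such that:

1. $\gamma_p(0)=p$ and $D\gamma_p(0)$ is injective;
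2. the real restriction of $\gamma_p$ parametrizes a neighborhood of $p$ in its leaf;
3. $p\mapsto\gamma_p$ is Lipschitz for the supremum norm.

Our last hypothesis is:

- **(H4)** Every basic set is regular.

**Definition 1.3.** The *weak flushing condition* holds for $\omega$ if
$$
\omega\cap W^u(\Lambda)\ne\varnothing\quad\text{for every basic set }\Lambda. \tag{WF}
$$

Thus only one trajectory per basic set has to visit $\omega$. Our main result, proved in Appendix A, is the following.

**Theorem 1.4.** *Assume (H1)–(H4) and (WF). There are $C,\gamma,\varepsilon_0>0$ such that*
$$
\mathcal K(\varepsilon,T)\le C\exp\Big(\frac{Ce^{-\gamma T}}{\varepsilon}\Big)\qquad\text{for all }T\ge1,\ 0<\varepsilon\le\varepsilon_0. \tag{1.3}
$$
*In particular, the cost is bounded independently of $\varepsilon$ for $T\ge\gamma^{-1}\log(1/\varepsilon)$.*

The second result gives lower bounds. A *trapping region* is a compact set $Q\subset\overline\Omega$ that every $\Phi_t$, $t>0$, maps into its interior relative to $\overline\Omega$.

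**Theorem 1.5.** *Assume only (H1). The following estimates hold for all $T\ge1$ and all small $\varepsilon$, with constants independent of both.*

1. *If some trajectory $\{\Phi_tx_0:t\ge0\}$ is at positive distance from $\omega$, then $\mathcal K(\varepsilon,T)\ge\exp\big(e^{-CT}/\varepsilon-CT\big)$.*
2. *If some nonempty trapping region is disjoint from $\overline\omega$, then $\mathcal K(\varepsilon,T)\ge c\,T^{-3/2}e^{c/\varepsilon}$.*

*Strong transversality* means that the stable and unstable manifolds of the chain recurrent orbits meet transversally. Fix a sufficiently large constant $C_*$, and define the uniform control time $T_\varepsilon=\inf\{T:\mathcal K(\varepsilon,T)\le C_*\}$.

**Corollary 1.6.** *Assume (H1)–(H4) and strong transversality.*

1. *If $\omega$ meets every attractor, then (1.3) holds. If moreover some trajectory stays at positive distance from $\omega$, then*
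$$c\log(1/\varepsilon)\le T_\varepsilon\le C\log(1/\varepsilon).$$
2. *If $\overline\omega$ misses an attractor, then $T_\varepsilon\ge e^{c/\varepsilon}$.*

Both statements are proved in Appendix B. In the next two examples, (H4) follows from Proposition 2.4.

**Example 1.7.** Corollary 1.6 applies to every Morse–Smale field satisfying (H1) and (H2). For a Morse–Smale gradient $\mathfrak B=\nabla f$, it suffices that $\omega$ contain the local minima of $f$. For instance, take $f=(x_1^2-1)^2+x_2^2$ in the disc of radius $2$, and let $\omega$ consist of two small discs around $(\pm1,0)$. The saddle at the origin prevents flushing, and $T_\varepsilon\asymp\log(1/\varepsilon)$.

**Example 1.8.** Let $\Omega$ be the unit tangent bundle of a closed connected analytic surface of negative curvature, or of a closed connected analytic manifold whose sectional curvatures lie in $(-4,-1]$. Let $\mathfrak B$ generate the geodesic flow, and let $g$ be any analytic metric on $\Omega$. The only basic set is $\Omega$, so (1.3) holds for *every* nonempty open $\omega$.

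**Remark 1.9.** The usual proof of uniform controllability compensates a Carleman constant $e^{C/\varepsilon}$ with the dissipation $e^{-cT/\varepsilon}$ produced by flushing. Mass leaves an unstable orbit at a rate that stays bounded as $\varepsilon\to0$, so this scheme would require a time of order $1/\varepsilon$ here. We use a different mechanism, which makes the *logarithm* of the observability constant decay exponentially in time.

The problem goes back to Coron and Guerrero [CG], who treated a constant velocity on an interval. The uniform control times of that model were recently determined by Koike and Laheurte [KL]. In higher dimension, Guerrero and Lebeau [GL] proved, for Dirichlet conditions, that the cost is bounded in large time under flushing and exponentially large when a trajectory avoids $\overline\omega$. Laurent and Léautaud [LL] showed that for gradient flows the uniform time can far exceed the flushing time.

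Neumann and Robin conditions were studied in [B, EBBM1]. Our starting point is the paper [EBBM2] of Et-Tahri, Bárcena-Petisco, Boutaayamou and Maniar. It proves boundedness for time-dependent gradient fields under (H1) and flushing. It also asks for a Carleman estimate for general fields, and for the behavior of the cost when flushing fails only on an exceptional closed orbit. We give the former for smooth autonomous fields satisfying (H1), and we study the latter question for hyperbolic sets inside $\Omega$. To our knowledge, earlier uniform bounds for (1.1) all require the trajectories to be flushed.

Our contribution is an interpolation inequality whose constants do not depend on $\varepsilon$. The flow stretches the unstable leaves, so solutions become analytic along them with a radius of order one. Across the leaves they still vary at the scale $\sqrt\varepsilon$. We encode both facts in one norm and propagate smallness from $\omega$ along the leaves.

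Several ideas come from earlier work. Norms that measure regularity in the unstable direction come from the theory of transfer operators [R, BKL]; see also [DZ] for viscous perturbations and [W] for the support of resonant states. Observability was derived from analytic propagation of smallness in [AEWZ]. Control in spite of hyperbolic trapping is known for the Schrödinger equation, by other methods [BZ, DJN]. The scale $\log(1/\varepsilon)$ is that of the exit time of a diffusion from a hyperbolic equilibrium [K].

Section 2 collects the dynamical facts. Section 3 contains the Agmon and Carleman estimates, the latter being proved in Appendix C. Section 4 estimates solutions in the complex domain. Section 5 proves the observation inequality near a basic set, and Section 6 concludes.

## 2. Some preliminary results on the flow

In this section we assume (H1)–(H3). For a trapping region $Q$, let $A(Q)=\bigcap_{t\ge0}\Phi_t(Q)$. This is a compact invariant subset of $\Omega$. We use four standard facts.

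- **(F1)** The points of a basic set $\Lambda$ whose forward orbit accumulates on all of $\Lambda$ are dense in $\Lambda$. If $p,\bar p\in\Lambda$ are close, then for some small $s$ the leaf $W^{uu}(\Phi_sp)$ contains a point of $\Lambda$ that is forward asymptotic to $\bar p$ [FH].
- **(F2)** An attractor $\Lambda$ has arbitrarily small trapping neighborhoods $Q$ with $A(Q)=\Lambda$ [FH].
- **(F3)** There is $f\in C^\infty(\overline\Omega)$ that takes distinct constant values on the basic sets and satisfies $b\cdot\nabla f<0$ elsewhere. This is the smooth form of Conley's theorem [FP].
- **(F4)** The local leaves through the points of a basic set are analytic. They extend holomorphically with a uniform radius and a uniform bound. This is the unstable manifold theorem, whose contraction argument runs in the complex domain; see [dlL].

By (F2), $f$ has a strict local minimum along each attractor, and we may deepen this minimum at will. We can therefore number the basic sets so that $f(\Lambda_1)>\dots>f(\Lambda_n)$ and the attractors are $\Lambda_{k+1},\dots,\Lambda_n$. Choose $f_j\in(f(\Lambda_j),f(\Lambda_{j-1}))$ and define the trapping regions
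$$
Q_1=\overline\Omega,\qquad Q_j=\{f\le f_j\}\quad(2\le j\le n),\qquad Q_{n+1}=\varnothing .
$$

**Lemma 2.1.** *Let $Q\neq\varnothing$ be a trapping region and $A=A(Q)$. Let $\Lambda$ be the basic set in $A$ on which $f$ is largest, and put $W=W^u(\Lambda)$, $A'=A\setminus W$. Then $W\subset A$ and $A'$ is compact. Moreover, $\operatorname{dist}(\Phi_{-t}x,\Lambda)\to0$ uniformly on compact subsets of $W$.*

*Proof.* The set $A$ consists of the points whose whole backward orbit lies in $Q$. It is thus the union of the unstable sets of the basic sets it contains. Hence $f\le f(\Lambda)$ on $A$, with equality only on $\Lambda$. As $t\to\infty$, the function $f\circ\Phi_{-t}$ increases to $f(\Lambda)$ on $W$, while on $A'$ it stays below a smaller constant. So $W$ is open in $A$, and Dini's theorem gives the uniform convergence. ∎

For $Q=Q_j$ we have $\Lambda=\Lambda_j$ and $A'=A(Q_{j+1})$. The next lemma parametrizes the leaves and extends the parametrization to nearby points. We write $d_A$ for the Euclidean distance to $A$.

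**Lemma 2.2.** *In setting (D), keep the notation of Lemma 2.1 and suppose that $\Lambda$ is regular. There are an open set $\mathcal W\subset\Phi_2(\Omega)$ with $\mathcal W\cap A=W$ and a map $G(x,\zeta)\in\mathbb C^d$ with the following properties for every compact $K\subset\mathcal W$.*

1. *There is $r_K>0$ such that, for $x,y\in K$, the map $G(x,\cdot)$ is holomorphic on $\{\zeta\in\mathbb C^d:|\zeta|\le r_K\}$, real for real $\zeta$, and*
$$|G(x,\zeta)|\le2|\zeta|,\qquad|G(x,\zeta)-G(y,\zeta)|\le C|\zeta|\,|x-y|. \tag{2.1}$$
2. *For $p\in K\cap A$ and $r\le r_K$, the set $p+G(p,B_r)$ is a neighborhood of $p$ in its leaf, of size uniform in $p$.*
3. *For every large $T$ there is $\delta>0$ such that, for $p\in K\cap A$, $p'=\Phi_{-T}p$ and complex $|\zeta|\le\delta$,*
$$\Phi_{-T}(p+G(p,\zeta))=p'+G(p',\zeta')\quad\text{for some }|\zeta'|\le|\zeta|/4, \tag{2.2}$$
*and*
$$d_A(\Phi_{-T}x)\ge4d_A(x)\qquad\text{if }x\in K,\ d_A(x)\le\delta. \tag{2.3}$$

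*Proof.* For $p\in W$, let $\Pi_p$ be the orthogonal projection onto the tangent space $E^u(p)$ of the leaf. Define $G(p,\zeta)$ as the small vector $v$ such that $p+v$ lies on the complexified local leaf and $\Pi_pv=\Pi_p\zeta$. Then $G(p,\zeta)=\Pi_p\zeta+O(|\zeta|^2)$, and the local leaf is given by the equation $v=G(p,v)$.

By regularity and the implicit function theorem, $p\mapsto G(p,\cdot)$ is locally Lipschitz with values in the bounded holomorphic maps on a small ball. For $x\notin A$ near $W$, set $G(x,\cdot)=\sum_i\chi_i(x)G(p_i,\cdot)$. Here $(\chi_i)$ is a Whitney partition of unity of $\mathbb R^d\setminus A$, and $p_i$ is a point of $A$ nearest to $\operatorname{supp}\chi_i$. This extension is locally Lipschitz [S, Ch. VI]. Since $G(x,0)=0$, the Schwarz lemma gives (2.1). Item 2 follows from the definition.

The bundles $E^u$ and $E^{cu}=E^u+\mathbb Rb$ are invariant and continuous on $W$. For $E^{cu}$, note that $b\in E^u$ everywhere on $W$ if $\Lambda$ is an equilibrium, and nowhere otherwise. Hyperbolicity on $\Lambda$, continuity and Lemma 2.1 give, uniformly for $p$ in compact subsets of $W$ as $T\to\infty$,
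$$
\|D\Phi_{-T}|_{E^u(p)}\|\to0,\qquad\sup_{|v|\le1}\operatorname{dist}\big(D\Phi_T(\Phi_{-T}p)v,\,E^{cu}(p)\big)\to0 .
$$
Take $T$ so large that both quantities are at most $1/8$ on a compact neighborhood of $K\cap A$ in $W$. Identity (2.2) holds with $\zeta'=\Phi_{-T}(p+G(p,\zeta))-p'$. For real $\zeta$ this is the invariance of the leaves, and it extends by analytic continuation.

To prove (2.3), let $x'=\Phi_{-T}x$, let $\bar p'\in A$ be nearest to $x'$, and put $\bar p=\Phi_T\bar p'$. Taylor's formula gives $x-\bar p=e+sb(\bar p)+v$ with $e\in E^u(\bar p)$ and
$$|e|+|s|\le C_Td_A(x'),\qquad|v|\le\tfrac18d_A(x')+C_Td_A(x')^2 .$$
The point $\Phi_s(\bar p+G(\bar p,e))$ belongs to $A$, and its distance to $x$ is at most $\frac18d_A(x')+C_Td_A(x')^2$. This proves (2.3) for small $\delta$. ∎

**Lemma 2.3.** *It suffices to prove Theorem 1.4 in setting (D).*

*Proof.* In setting (M), embed $\Omega$ analytically in a Euclidean space (Morrey–Grauert). Let $\tilde\Omega=\{x+\nu:\nu\perp T_x\Omega,\ |\nu|<\rho\}$ be a tubular neighborhood, with projection $\pi$. The normal connection defines horizontal lifts $X^h$ of vector fields. Give $\tilde\Omega$ the metric that is the orthogonal sum of $g$ on the horizontal spaces and the Euclidean metric on the fibers. Put $\tilde b=b^h-\nu$ and $\tilde\omega=\pi^{-1}(\omega)$.

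These data are analytic, $\tilde b$ points strictly inward, and its flow contracts the fibers. The basic sets and their leaves are unchanged, so (H1)–(H4) and (WF) persist.

If $\varphi$ solves (1.2), then $\tilde\varphi=e^{-|\nu|^2/2\varepsilon}\varphi\circ\pi$ satisfies
$$\varepsilon\nabla\tilde\varphi-\tilde b\tilde\varphi=e^{-|\nu|^2/2\varepsilon}(\varepsilon\nabla\varphi-b\varphi)^h .$$
Horizontal lifts annihilate $|\nu|^2$ and preserve the divergence. Hence $\tilde\varphi$ solves (1.2) on $\tilde\Omega$, including the boundary condition. The quotient in Definition 1.1 is the same for $\varphi$ and $\tilde\varphi$. ∎

**Proposition 2.4.**

1. *A basic set that is an equilibrium or a closed orbit is regular.*
2. *In setting (M), suppose that $\Omega$ is itself a basic set, that $E^u$ is Lipschitz, and that*
$$\sup_p\|D\Phi_{-t}|_{E^u(p)}\|^2\,\|D\Phi_{-t}(p)\|\to0\quad\text{as }t\to\infty. \tag{2.4}$$
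*Then $\Omega$ is regular. This applies to Example 1.8.*

*Proof.* (1) By Lemma 2.1, for large $t$ the map $\Phi_{-t}$ carries a neighborhood of any given point of $W^u(\Lambda)$ into the local unstable manifold of $\Lambda$. By (F4), this manifold is a single analytic leaf, or it is analytically foliated by the flow translates of one leaf.

(2) Embed $\Omega$ as in Lemma 2.3 and extend $b$ by $b^h$. Define $\Pi_p$ and $G(p,\cdot)$ for $p\in\Omega$ as in Lemma 2.2. By (F4), the maps $G(p,\cdot)$ are holomorphic and uniformly bounded on a fixed ball. Fix $T$ large and then $r$ small, and set
$$\sigma(p,\bar p)=\sup_{|\zeta|\le r}|G(p,\zeta)-G(\bar p,\zeta)| .$$
Primes denote images under $\Phi_{-T}$. Put $\lambda=\|D\Phi_{-T}|_{E^u(p)}\|$.

For $|\zeta|\le r$ we have $v:=G(p,\zeta)=\Phi_T(p'+G(p',\zeta'))-p$ with $|\zeta'|\le2\lambda r$. Let $e=G(\bar p',\zeta')-G(p',\zeta')$. As a function of $\zeta'$, it vanishes at $0$ and has differential $\Pi_{\bar p'}-\Pi_{p'}=O_T(|p-\bar p|)$ there. The Schwarz lemma at second order gives
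$$|e|\le4\lambda^2\sigma(p',\bar p')+C_T|p-\bar p| .$$

The vector $\bar v=\Phi_T(\bar p'+G(\bar p',\zeta'))-\bar p$ is a zero of $F(u)=u-G(\bar p,u)$, and
$$\bar v-v=D\Phi_T(p')e+O_T(r|e|+|p-\bar p|).$$
Between $v$ and $\bar v$ we have $DF=I-\Pi_p+O_T(r+|p-\bar p|)$. Moreover $\|(I-\Pi_p)D\Phi_T(p')\|\le C_0$ with $C_0$ independent of $T$, because only $E^u$ is expanded. Thus $|F(v)|\le2C_0|e|+C_T|p-\bar p|$.

Since $\Pi_p(v-\zeta)=0$, we also have $G(\bar p,v)=G(\bar p,\zeta)+O(|p-\bar p|)$. Altogether,
$$\sigma(p,\bar p)\le8C_0\lambda^2\sigma(p',\bar p')+C_T|p-\bar p| .$$

For $s>0$, the number $L_s=\sup\sigma(p,\bar p)/(|p-\bar p|+s)$ is finite. For nearby pairs, $|p'-\bar p'|\le2\|D\Phi_{-T}(p)\|\,|p-\bar p|$. For the other pairs, $\sigma(p,\bar p)\le C_T|p-\bar p|$ because $\sigma$ is bounded. By (2.4) and the choice of $T$, we get $L_s\le\frac12L_s+C_T$. Letting $s\to0$ proves regularity.

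In Example 1.8, $E^u$ is of class $C^1$ [HP]. On surfaces, the product $\|D\Phi_{-t}|_{E^u(p)}\|\,\|D\Phi_{-t}(p)\|$ is bounded because volume is preserved, which gives (2.4). In the pinched case the two norms are $O(e^{-t})$ and $O(e^{\kappa t})$ for some $\kappa<2$, which again gives (2.4). ∎

## 3. Agmon inequality, localization and Carleman estimate

In this section we assume only (H1). The semigroup $S(t)$ preserves positivity and mass, so it is a contraction on $L^1(\Omega)$. The following Agmon inequality is a form of those in [GL, EBBM2].

**Lemma 3.1.** *We have*
$$
\|S(t)\|\le\min(e^{Ct},C\varepsilon^{-d/4})\quad(t\ge0),\qquad\|S(1)\|_{L^1\to L^2}\le C\varepsilon^{-d/4}. \tag{3.1}
$$
*There is $L>0$ such that, for all closed $E,F\subset\overline\Omega$ and $t\ge0$,*
$$
\|\mathbf 1_FS(t)\mathbf 1_E\|\le\exp\Big(Lt-\frac{e^{-Lt}\operatorname{dist}(F,\Phi_tE)^2}{2\varepsilon}\Big). \tag{3.2}
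$$

*Proof.* For a Lipschitz weight $\Theta(t,x)$, put $\psi=e^{\Theta/\varepsilon}\varphi$ and
$$V=\partial_t\Theta+b\cdot\nabla\Theta+|\nabla\Theta|^2. \tag{3.3}$$
Integration by parts gives
$$
\frac12\frac{d}{dt}\|\psi\|^2+\varepsilon\|\nabla\psi\|^2=\int_\Omega\Big(\frac V\varepsilon-\frac12\operatorname{div}b\Big)\psi^2+\frac12\int_\Gamma(b\cdot\mathbf n)\psi^2 ,
$$
and the boundary term is nonpositive.

Take first $\Theta=0$, which gives $\|S(t)\|\le e^{Ct}$. If $\|\varphi_0\|_{L^1}=1$, Nash's inequality shows that $X=\|\varphi\|^2$ satisfies $X'\le CX-c\varepsilon X^{1+2/d}$. Hence $X(1)\le C\varepsilon^{-d/2}$. Together with the contraction on $L^1$, this proves (3.1).

In setting (D), extend $g$ and $b$ to $\mathbb R^d$ so that they are Euclidean and zero, respectively, at infinity, and measure distances with this extension. Choose $l\ge1$ so that $\Phi_{\pm t}$ is $e^{lt}$-Lipschitz. The weight $\Theta=\frac12e^{-2lt}\operatorname{dist}(\Phi_{-t}x,E)^2$ has $V\le0$ and vanishes on $E$ at $t=0$. It is at least $\frac12e^{-4lt}\operatorname{dist}(x,\Phi_tE)^2$. This gives (3.2) with some $L\ge4l$. ∎

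**Lemma 3.2.** *Let $Q$ be a trapping region and $F$ a closed set disjoint from $A(Q)$. There is $t_F\geq 0$, equal to $0$ if $F\cap Q=\varnothing$, such that*
$$\|\mathbf 1_FS(t)\mathbf 1_Q\|\le C(1+t)e^{-c/\varepsilon}\qquad\text{for all }t\ge t_F .$$

*Proof.* Let $\psi_0$ be supported in $Q$, and put $\psi_m=(\mathbf 1_QS(1))^m\psi_0$. Positivity gives $|\psi_m|\le S(m)|\psi_0|$, so $\|\psi_m\|\le C\varepsilon^{-d/4}\|\psi_0\|$. We have
$$S(m)\psi_0-\psi_m=\sum_{i=1}^mS(m-i)\mathbf 1_{\Omega\setminus Q}S(1)\psi_{i-1}.$$
By (3.1) and (3.2), this has norm at most $Cme^{-c/\varepsilon}\|\psi_0\|$. Choose $t_F$ with $\Phi_{t_F}(Q)\cap F=\varnothing$. Write $t=m+s$ with $t_F\le s<t_F+1$, and apply (3.2) to $S(s)\psi_m$. ∎

**Proposition 3.3.** *For every nonempty open $\omega$, we have $\mathcal K(\varepsilon,1)\le e^{C/\varepsilon}$.*

The proof is a Carleman estimate and is given in Appendix C.

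## 4. Estimates in the complex domain

In Sections 4 and 5 we work in setting (D) under (H1)–(H4). In Euclidean coordinates, a solution $\psi=S(\cdot)\psi_0$ satisfies
$$
\partial_t\psi+b\cdot\nabla\psi=\varepsilon\operatorname{div}(a\nabla\psi)+\varepsilon a_1\cdot\nabla\psi+a_0\psi, \tag{4.1}
$$
with analytic coefficients and $a$ positive definite. We begin with an analyticity estimate, obtained by the classical method of nested domains.

**Lemma 4.1.** *Let $0<\delta\le1$, and let $v$ be a smooth solution on $[0,1]\times\overline{B_1}$ of*
$$\partial_sv=\delta\operatorname{div}(a\nabla v)+e\cdot\nabla v+a_0v .$$
*Suppose that the coefficients are holomorphic in space and bounded by $M$ on the complex ball of radius $2$. Suppose also that $\operatorname{Re}(a\xi\cdot\bar\xi)\ge|\xi|^2/M$ on $B_1$. Then $v(1,\cdot)$ extends holomorphically to $|h|\le\kappa$, and*
$$|v(1,h)|\le Ce^{1/\delta}\|v\|_{L^2((0,1)\times B_1)},$$
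*where $\kappa\in(0,1)$ and $C$ depend only on $M$ and $d$.*

*Proof.* Fix an integer $m\ge1/\delta$. For $0\le j\le m$, put
$$Z_j=\big(\tfrac j{2m},1\big)\times B_{1-j/2m},\qquad X_j=m^{-j}\max_{|\alpha|=j}\|\partial^\alpha v\|_{L^2(Z_j)} .$$
For $|\alpha|=j<m$, the function $u=\partial^\alpha v$ solves
$$\delta^{-1}(\partial_su-e\cdot\nabla u)=\operatorname{div}(a\nabla u+F_1)+F_0,$$
where $F_1=[\partial^\alpha,a]\nabla v$ and $F_0=\delta^{-1}\big([\partial^\alpha,e]\cdot\nabla v+\partial^\alpha(a_0v)\big)$. Cauchy's estimates and $\binom ji i!\le m^i$ give
$$
\|F_1\|_{L^2(Z_j)}\le m^{j+1}\Sigma_j,\qquad\|F_0\|_{L^2(Z_j)}\le m^{j+2}\Sigma_j,\qquad \Sigma_j=\sum_{i=0}^jC^{i+1}X_{j-i}.
$$

Let $\chi$ equal $1$ on $Z_{j+1}$ and vanish on the parabolic boundary of $Z_j$, with first derivatives $O(m)$. Multiplying the equation by $\chi^2\bar u$ and using $\delta^{-1}\le m$, we obtain
$$\|u(1)\|_{L^2(B_{1/2})}+\|\nabla u\|_{L^2(Z_{j+1})}\le Cm^{j+1}\Sigma_j .$$
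Thus $X_{j+1}\le C\Sigma_j$, and by induction $X_j\le C_1^jX_0$ with $C_1$ independent of $m$. It follows that $\|\partial^\alpha v(1)\|_{L^2(B_{1/2})}\le(Cm)^{j+1}X_0$.

Now take $m=j+\lceil1/\delta\rceil$ and use $m^{j+1}\le(j+1)!\,e^m$. The bound becomes $C^{j+1}j!\,e^{1/\delta}X_0$ for every $j$. The Sobolev embedding and Taylor's formula conclude the proof. ∎

Let $x\in\Phi_2(\overline\Omega)$, $t\ge2$ and $\sqrt\varepsilon\le R\le R_0$, with $R_0$ small and fixed. Apply the lemma to $v(s,y)=\psi(t-1+s,\Phi_{s-1}x+Ry)$ with $\delta=\varepsilon/R^2$. The rescaled drift is bounded because the frame moves with the flow. We get, for complex $|h|\le\kappa R$,
$$
|\psi(t,x+h)|\le C\varepsilon^{-d/4}e^{R^2/\varepsilon}\sup_{0\le s\le1}\|\psi(t-s,\Phi_{-s}x+\cdot)\|_{L^2(B_R)} . \tag{4.2}
$$
Hence $\psi(t)$ is holomorphic in a complex neighborhood of $\Phi_2(\overline\Omega)$ that does not depend on $\varepsilon$. Taking $R=\max(\sqrt\varepsilon,|h|/\kappa)$ and using (3.1), we find
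$$
|\psi(t,x+h)|\le C\varepsilon^{-d/2}e^{C|h|^2/\varepsilon}\|\psi_0\| . \tag{4.3}
$$
The time derivatives of $\psi$ are also solutions, so the extension is smooth in $t$ and satisfies (4.1). Consequently, for $t\ge3$ and $R_0$ small, (4.2) also holds for complex $x$ close to $A(\overline\Omega)$.

The next lemma follows a complex trajectory without any exponential loss.

**Lemma 4.2.** *Let $\beta=2/\kappa^2$, let $Q$ be a trapping region and $A=A(Q)$, and let $T\ge1$. There is $\mu>0$ with the following property. For every small $\rho>0$ there are $r_0,c,C>0$ such that*
$$
e^{-\beta|h|^2/\varepsilon}|\psi(t,z+h)|\le C\sup_{w\in B_\rho}e^{-\mu|w|^2/\varepsilon}|\psi(t-T,\Phi_{-T}z+w)|+Ce^{-c/\varepsilon}\|\psi_0\|
$$
*whenever $z,h\in\mathbb C^d$, $\operatorname{dist}(z,A)\le r_0$, $|h|\le r_0$ and $t\ge T+2$.*

*Proof.* For $0\le s\le T$, the trajectory $z(s)=\Phi_{s-T}z$ stays within $r_1=C_Tr_0$ of $A$. The function $v(s,w)=\psi(t-T+s,z(s)+w)$, $w\in B_\rho$, solves
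$$\partial_sv=\varepsilon\operatorname{div}(a\nabla v)+e\cdot\nabla v+a_0v,\qquad e=b(z(s))-b(z(s)+w)+\varepsilon a_1 .$$
Here $|e|\le C(|w|+\varepsilon)$, $|\operatorname{Im}e|\le C(r_1|w|+\varepsilon)$ and $|\nabla e|\le C$.

Let $\vartheta=\chi(w)e^{-\mu(s)|w|^2/\varepsilon}$, where $\mu(s)=e^{L_1(s-T)}$ and the cut-off $\chi\in C_c^\infty(B_\rho)$ equals $1$ on $B_{\rho/2}$. Multiply the equation by $\vartheta^2\bar v$. Integrate the term with $\operatorname{Re}e$ by parts, and absorb the gradient in the term with $\operatorname{Im}e$ into the diffusion. With norms in $L^2(B_\rho)$, this gives
$$
\frac d{ds}\|\vartheta v\|^2\le\int\Big(2\vartheta\partial_s\vartheta+C\varepsilon|\nabla\vartheta|^2+C|e|\vartheta|\nabla\vartheta|+C\big(1+\varepsilon^{-1}|\operatorname{Im}e|^2\big)\vartheta^2\Big)|v|^2 .
$$
The terms containing no derivative of $\chi$ are at most
$$\Big(C+\frac{|w|^2}\varepsilon\big((C-2L_1)\mu(s)+Cr_1^2\big)\Big)\vartheta^2|v|^2\le C\vartheta^2|v|^2,$$
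provided that $L_1$ is large and $r_1^2\le\mu(0)$. The other terms are supported in $|w|\ge\rho/2$. By (4.3), they contribute at most $C\varepsilon^{-d}\exp\big((Cr_1^2-\mu(0)\rho^2/2)/\varepsilon\big)\|\psi_0\|^2$, which is exponentially small for small $r_0$.

With $\mu=\mu(0)/2$, Grönwall's lemma yields
$$\sup_s\|\vartheta v(s)\|\le C\varepsilon^{d/4}\sup_{w\in B_\rho}e^{-\mu|w|^2/\varepsilon}|v(0,w)|+Ce^{-c/\varepsilon}\|\psi_0\| .$$
Finally, apply (4.2) at $z$ with $R=\max(\sqrt\varepsilon,|h|/\kappa)\le\rho/2$, and use $\vartheta\ge e^{-R^2/\varepsilon}$ on $B_R$. ∎

## 5. Observation and dissipation near a basic set

Let $Q,A,\Lambda,W,A',\mathcal W,G$ be as in Lemmas 2.1 and 2.2, and let $q\in\{1,2\}$. The following estimate is the core of the paper.

**Proposition 5.1.** *Let $\mathcal O\subset\Omega$ be an open set that meets $W$, and let $K\subset\overline\Omega\setminus A'$ be compact. There are $C,c,\gamma,t_0>0$ such that, for $\psi_0$ supported in $Q$ and $t_0\le t\le1/\varepsilon$,*
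$$
\|\psi(t)\|_{L^q(K)}\le C\exp\Big(\frac{Ce^{-\gamma t}}\varepsilon\Big)\big(Y(t)+e^{-c/\varepsilon}\|\psi_0\|\big),\qquad Y(t)=\int_0^te^{s-t}\|\psi(s)\|_{L^q(\mathcal O)}\,ds .
$$

In the proof we normalize $\|\psi_0\|=1$. All inequalities are asserted for $t_0\le t\le1/\varepsilon$, where the constant $t_0$ is increased finitely many times.

### 5.1 Gain of analyticity along the leaves

For $x\in\mathcal W$, define
$$\mathcal M_{r,\beta}u(x)=\sup_{\zeta,h\in\mathbb C^d,\ |\zeta|,|h|\le r}e^{-\beta|h|^2/\varepsilon}\,|u(x+G(x,\zeta)+h)| .$$
With $\beta$ from Lemma 4.2 and $K\subset\mathcal W$ compact, we introduce a strong and a weak norm:
$$
\mathcal N_{K,\alpha,r}(u)=\big\|e^{\alpha d_A^2/\varepsilon}\mathcal M_{r,\beta}u\big\|_{L^q(K)},\qquad
\mathcal N'_{K,\alpha,r}(u)=\big\|e^{\alpha d_A^2/4\varepsilon}\mathcal M_{r/4,16\beta}u\big\|_{L^q(K)} .
$$
Both increase with $\alpha$ and $r$, and $\mathcal N'\le\mathcal N$. Fix a compact neighborhood $K_0\subset\mathcal W$ of $\Lambda$.

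**Lemma 5.2.** *For every compact $K\subset\mathcal W$ there is $T\ge1$ such that, for every small $\alpha>0$ and then every small $r>0$,*
$$\mathcal N_{K,\alpha,r}(\psi(t))\le C\mathcal N'_{K_0,\alpha,r}(\psi(t-T))+Ce^{-c/\varepsilon}.$$

*Proof.* Let $\hat K\subset\mathcal W$ be a compact neighborhood of $K$. Choose $T$ so that Lemma 2.2(3) holds for $\hat K$ and $\Phi_{-T}(\hat K\cap A)\subset\operatorname{int}K_0$. The other parameters are chosen small in the following order: $\rho$ and $r_0$ from Lemma 4.2, then $\delta\le\min(\rho,r_0/2)$, then $\alpha$, and finally $r\le r_0/4$.

*Points with $d_A(x)>\delta$.* Apply (4.2) with $R=3r/\kappa$. For small $r$, the balls on its right-hand side lie in a closed set that is disjoint from $A$ and independent of $r$. Lemma 3.2 then gives $e^{\alpha d_A^2/\varepsilon}\mathcal M_{r,\beta}\psi(t)\le Ce^{-c/\varepsilon}$ at these points, if $\alpha$ and $r$ are small.

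*Points with $d_A(x)\le\delta$.* Let $p\in A$ be nearest to $x$. Put $x'=\Phi_{-T}x$, $p'=\Phi_{-T}p$ and $z=x+G(x,\zeta)$ with $|\zeta|\le r$. The map $(x,v)\mapsto\Phi_{-T}(x+v)-\Phi_{-T}x$ has $x$-derivative $O_T(|v|)$. So (2.1) and (2.2) give
$$\Phi_{-T}z=x'+G(p',\zeta')+O_T(r\,d_A(x)),\qquad|\zeta'|\le r/4 .$$

Let $w\in B_\rho$, and let $y$ be real with $|y-w|\le\sqrt\varepsilon$. Then $x'+y\in K_0$, and a second use of (2.1) gives
$$
\Phi_{-T}z+w=(x'+y)+G(x'+y,\zeta')+h',\qquad|h'|\le\sqrt\varepsilon+C_Tr\,(d_A(x)+|y|). \tag{5.1}
$$
In particular $|h'|\le r/4$ if $\rho$ is small. Define
$$\Xi=\mathbf 1_{K_0}\,e^{\alpha d_A^2/4\varepsilon}\,\mathcal M_{r/4,16\beta}\psi(t-T).$$
Then
$$e^{(\alpha d_A(x)^2-\mu|w|^2)/\varepsilon}\,|\psi(t-T,\Phi_{-T}z+w)|\le e^{P/\varepsilon}\,\Xi(x'+y),$$
where
$$P=\alpha d_A(x)^2-\mu|w|^2+16\beta|h'|^2-\tfrac\alpha4d_A(x'+y)^2 .$$

By (2.3), $d_A(x'+y)^2\ge8d_A(x)^2-|y|^2$. Also $|w|^2\ge|y|^2/2-\varepsilon$. With (5.1), this gives
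$$
P\le(-\alpha+C_Tr^2)\,d_A(x)^2+\Big(-\frac\mu2+\frac\alpha4+C_Tr^2\Big)|y|^2+C\varepsilon\le-\frac\mu4|y|^2+C\varepsilon
$$
for small $\alpha$ and $r$. Average over $y\in w+B_{\sqrt\varepsilon}$ and insert the result into Lemma 4.2:
$$
e^{\alpha d_A(x)^2/\varepsilon}\mathcal M_{r,\beta}\psi(t)(x)\le C\varepsilon^{-d/2}\int_{\mathbb R^d}e^{-\mu|y|^2/4\varepsilon}\,\Xi(\Phi_{-T}x+y)\,dy+Ce^{(\alpha\delta^2-c)/\varepsilon}.
$$
The constant $c$ here does not depend on $\alpha$. Young's convolution inequality and the change of variables $x\mapsto\Phi_{-T}x$ finish the proof. ∎

### 5.2 Propagation of smallness

We use the following classical inequality, which follows from [V, AEWZ] and the two-constants theorem. Let $\mathcal B$ be a complex ball, or a product of two, centered at $0$. Let $\mathcal B'\subset\mathcal B$ be compact, and let $E$ be a nonempty open subset of the real points of $\mathcal B$. There are $C>0$ and $\theta\in(0,1/2)$ such that every bounded holomorphic function $H$ on $\mathcal B$ satisfies
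$$
\sup_{\mathcal B'}|H|\le C\Big(\sup_{\mathcal B}|H|\Big)^{1-\theta}\Big(\int_E|H|\Big)^\theta. \tag{5.2}
$$
We also note a consequence of (2.1). For small real $\zeta$, the map $x\mapsto x+G(x,\zeta)$ on a compact subset of $\mathcal W$ has a $2$-Lipschitz inverse. Composition with it is therefore bounded on $L^q$.

**Lemma 5.3.** *Let $K_1\subset\mathcal W$ be a compact neighborhood of $K_0$. For small $r$ and $u=\psi(t)$,*
$$\mathcal N'_{K_0,\alpha,r}(u)\le C\,\mathcal N_{K_0,\alpha,r}(u)^{1-\theta}\,\|u\|_{L^q(K_1)}^\theta .$$

*Proof.* Fix $x\in K_0$ and $|\zeta_0|,|h_0|\le r/4$, and put $R=\max(|h_0|,\sqrt\varepsilon)$. On the product of two unit balls, consider
$$H(\zeta,h)=u\big(x+G(x,r\zeta)+4Rh\big).$$
It is bounded by $e^{16\beta R^2/\varepsilon}\mathcal M_{r,\beta}u(x)$. The integral of $|H|$ over the real points is at most $Ce^{16R^2/\varepsilon}I(x)$, where
$$I(x)=\varepsilon^{-d/2}\int_{B_r}\int_{B_r}e^{-|h|^2/\varepsilon}\,|u(x+G(x,\zeta)+h)|\,dh\,d\zeta .$$
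Apply (5.2) at the point $(\zeta_0/r,h_0/4R)$. Since $\beta\ge1$ and $R^2\le|h_0|^2+\varepsilon$, we obtain
$$\mathcal M_{r/4,16\beta}u\le C(\mathcal M_{r,\beta}u)^{1-\theta}I^\theta .$$
Minkowski's inequality gives $\|I\|_{L^q(K_0)}\le C\|u\|_{L^q(K_1)}$. We conclude by Hölder's inequality, using $1/4\le1-\theta$ for the weight. ∎

Fix $T,\alpha,r$ so that Lemma 5.2 with $K=K_0$ and Lemma 5.3 both hold. Put
$$N(t)=\mathcal N_{K_0,\alpha,r}(\psi(t)),\qquad J_c(t)=Y(t)+e^{-c/\varepsilon}.$$
Note that $J_c(t-s)\le e^sJ_c(t)$ for $s\ge0$.

**Lemma 5.4.** *For every compact $K\subset\overline\Omega\setminus A'$ there are $\tau,c,C>0$ and $\theta\in(0,1)$ such that*
$$
\|\psi(t)\|_{L^q(K)}\le C\Big(J_c(t)+\sup_{[t-\tau,t]}N\Big)^{1-\theta}J_c(t)^\theta. \tag{5.3}
$$

*Proof.* Call a point *good* if (5.3) holds for one of its neighborhoods, with constants independent of $\varepsilon$, $t$ and $\psi_0$. Good points form an open set. The inequality persists when $\tau$ increases or when $\theta$ or $c$ decreases. By compactness, it suffices to show that every point outside $A'$ is good. Points outside $A$ are good by Lemma 3.2, so it remains to treat $W$.

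**Step 1. Along the flow.** Let $U$ be an open neighborhood of $x$, and let $U'$ be a small neighborhood of $\Phi_sx$, $s\ge0$. Split $\psi(t-s)$ into its parts on and off $U$. By (3.2) and the boundedness of $S(s)$ on $L^q$,
$$\|\psi(t)\|_{L^q(U')}\le C\|\psi(t-s)\|_{L^q(U)}+Ce^{-c/\varepsilon}.$$
Hence forward images of good points are good. For $U=\mathcal O$ and $U'\Subset\mathcal O$, this inequality holds uniformly for small $s$. Averaging in $s$ shows that the points of $\mathcal O$ are good.

**Step 2. Along a leaf.** Take a path in a leaf of $W$ that starts at a good point, and a compact neighborhood $\hat K\subset\mathcal W$ of the path. Lemma 5.2, applied to $\hat K$ with small parameters $\alpha'\le\alpha$ and $r'\le r$, gives
$$\|\mathcal M_{r',\beta}\psi(t)\|_{L^q(\hat K)}\le CN(t-T')+Ce^{-c/\varepsilon}$$
for some $T'$.

Suppose that $p$ is on the path and that $p+G(p,\zeta_1)$ is good, with $\zeta_1\in B_{r'/2}$ and with associated neighborhood $U$. There are a neighborhood $U'$ of $p$ and a real ball $E$ around $\zeta_1$ such that $x+G(x,\zeta)\in U$ for $x\in U'$ and $\zeta\in E$. Apply (5.2) to $\zeta\mapsto\psi(t,x+G(x,\zeta))$ at $\zeta=0$, and take the $L^q$ norm in $x$:
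$$\|\psi(t)\|_{L^q(U')}\le C\big(N(t-T')+e^{-c/\varepsilon}\big)^{1-\theta}\,\|\psi(t)\|_{L^q(U)}^\theta .$$
So $p$ is good. By Lemma 2.2(2), finitely many such steps reach the end of the path. Thus a leaf that contains a good point consists of good points.

**Step 3. All leaves are reached.** The set $\mathcal O$ meets $W$, and every leaf meets $\Lambda$. Hence $\Lambda$ contains a good point.

Suppose that the compact set $Z$ of points of $\Lambda$ that are not good is nonempty. By Step 1, the sets $\Phi_{-t}Z$ decrease with $t$. Their intersection $Z_\infty$ is therefore nonempty and invariant. Since the flow permutes the leaves, Step 2 shows that $W^{uu}(p)\cap\Lambda\subset Z_\infty$ for every $p\in Z_\infty$. By (F1), $Z_\infty$ contains a point whose orbit is dense in $\Lambda$. Then $Z_\infty=\Lambda$, a contradiction.

So every point of $\Lambda$ is good, and by Step 2 so is every point of $W$. ∎

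*Proof of Proposition 5.1.* Fix $c$ small enough and $\tau$ large enough for Lemma 5.2 with $K_0$, and for Lemma 5.4 with both $K_1$ and $K$. Put
$$\ell(t)=\log\big(1+N(t)/J_c(t)\big).$$
Lemmas 5.2 and 5.3 give
$$N(t)\le CN(t-T)^{1-\theta}\,\|\psi(t-T)\|_{L^q(K_1)}^\theta+CJ_c(t).$$
Estimate the $L^q$ norm by Lemma 5.4. For some $\theta_0\in(0,1)$ independent of $\varepsilon$, we obtain
$$\ell(t)\le C+(1-\theta_0)\sup_{[t-T-\tau,\,t-T]}\ell .$$
On the other hand, (4.3) and $J_c\ge e^{-c/\varepsilon}$ give $\ell\le C/\varepsilon$ for $t\ge2$. Iterating $\lfloor(t-t_0)/(T+\tau)\rfloor$ times yields $\ell(t)\le C+Ce^{-\gamma t}/\varepsilon$. Inserting this bound into (5.3) for $K$ proves the proposition. ∎

### 5.3 Dissipation outside the attractors

**Proposition 5.5.** *For every $\sigma>0$ there is $C_\sigma$ such that*
$$\|\mathbf 1_{\Omega\setminus Q_{k+1}}S(t)\|\le\varepsilon^\sigma\qquad\text{for }t=C_\sigma\log(1/\varepsilon).$$

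*Proof.* Fix $j\le k$, and let $\psi_0\ge0$ be supported in $Q_j$ with $\|\psi_0\|=1$. Let $\chi=\chi_0\,\chi_1(f)$, where both factors take values in $[0,1]$ and:

- $\chi_0\in C_c^\infty(\Omega)$ equals $1$ near $A(Q_j)$;
- $\chi_1$ is smooth and nondecreasing, vanishes near $(-\infty,f(\Lambda_{j+1})]$, and equals $1$ on $[f_{j+1},\infty)$.

Since $\Lambda_j$ is not an attractor, $\chi$ decreases from $1$ to $0$ along some trajectory in $W^u(\Lambda_j)$. So for some $c_0>0$, the open set $\mathcal O=\{\chi_0\,b\cdot\nabla(\chi_1\circ f)<-c_0\}$ meets $W^u(\Lambda_j)$.

Apply Proposition 5.1 with $Q=Q_j$, $q=1$ and $K=\operatorname{supp}\chi$. For $t_1:=\gamma^{-1}\log(1/\varepsilon)\le t\le1/\varepsilon$, it gives
$$m(t):=\int_\Omega\chi\psi(t)\le\|\psi(t)\|_{L^1(K)}\le CY(t)+Ce^{-c/\varepsilon}.$$
By (1.2), and by Lemma 3.2 on $\operatorname{supp}\nabla\chi_0$,
$$m'=\int_\Omega\psi\,(b\cdot\nabla\chi+\varepsilon\Delta\chi)\le-c_0\|\psi\|_{L^1(\mathcal O)}+C\varepsilon Y+Ce^{-c/\varepsilon}.$$
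Since $Y'=\|\psi\|_{L^1(\mathcal O)}-Y$, we get
$$(m+c_0Y)'\le-\tfrac{c_0}2Y+Ce^{-c/\varepsilon}\le-c_1(m+c_0Y)+Ce^{-c/\varepsilon}.$$
Conservation of mass bounds $m+c_0Y$ at time $t_1$. Using Lemma 3.2 where $\chi_0\ne1$, we conclude that
$$\|\psi(t)\|_{L^1(\Omega\setminus Q_{j+1})}\le Ce^{-c_1(t-t_1)}+Ce^{-c/\varepsilon}.$$

Now let one more unit of time elapse. Use (3.1) for the part of $\psi(t)$ outside $Q_{j+1}$, and (3.2) for the part inside. This gives the same bound in $L^2$, up to a factor $C\varepsilon^{-d/4}$. By positivity of $S$, it extends to data of any sign. Thus, for every $\sigma'$,
$$\|\mathbf 1_{\Omega\setminus Q_{j+1}}S(t)\mathbf 1_{Q_j}\|\le\varepsilon^{\sigma'}$$
when $t$ is a large enough constant multiple of $\log(1/\varepsilon)$. Apply this successively for $j=1,\dots,k$. By (3.1), the composition loses only a fixed power of $\varepsilon$, which a large $\sigma'$ compensates. ∎

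## 6. Conclusions

For velocities satisfying (H1)–(H4) and strong transversality, the failure of flushing has two very different effects. If the control region meets every attractor, the unflushed orbits only delay uniform controllability to a time of order $\log(1/\varepsilon)$, even when they form a chaotic set. If its closure misses an attractor, the delay is at least exponential in $1/\varepsilon$.

Our upper and lower bounds do not identify the constant in front of $\log(1/\varepsilon)$. We do not know whether analyticity can be weakened, nor whether (H4), which is essential in (5.1), can be removed. General Anosov flows are therefore not covered. Nor do we treat time-dependent velocities or velocities tangent to the boundary, such as the example in [EBBM2].

## Appendix A

**Proof of Theorem 1.4.** By Lemma 2.3 we may work in setting (D). Let $M(T)$ denote any quantity of the form $\varepsilon^{-C}\exp(Ce^{-\gamma T}/\varepsilon)$.

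**Step 1. Observation up to an exponentially small error.** We claim that, for each $j$, there is a constant $T_j$ such that
$$
\|\psi(T)\|\le M(T)\big(\|\psi\|_{L^2(\omega_T)}+e^{-c/\varepsilon}\|\psi_0\|\big) \tag{A.1}
$$
for $T_j\le T\le1/\varepsilon$ and all $\psi_0$ supported in $Q_j$.

This is trivial for $j=n+1$. Assume it for $j+1$. By (WF), Proposition 5.1 applies with $Q=Q_j$, $q=2$, $\mathcal O=\omega$, and $K$ the closure of $\overline\Omega\setminus Q_{j+1}$. It bounds $X=\|\psi(T/2)\|_{L^2(K)}$ by a right-hand side of the form (A.1).

Let $\tilde\psi(s)=S(s)\mathbf 1_{Q_{j+1}}\psi(T/2)$. By (3.1),
$$\|\psi(T/2+s)-\tilde\psi(s)\|\le C\varepsilon^{-d/4}X,\qquad\|\tilde\psi(0)\|\le C\varepsilon^{-d/4}\|\psi_0\| .$$
In particular, $\|\tilde\psi\|_{L^2(\omega_{T/2})}\le\|\psi\|_{L^2(\omega_T)}+C\sqrt T\varepsilon^{-d/4}X$. The induction hypothesis, applied to $\tilde\psi$ at time $T/2$, now gives (A.1) for $j$. For $j=1$, the estimate holds for all data.

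**Step 2. Removal of the error.** For $T$ larger than a constant, $M(T)e^{-c/\varepsilon}\le e^{-c/2\varepsilon}$. Apply (A.1) on $m$ consecutive intervals of length $T$, starting at time $1$:
$$\|\varphi(1+mT)\|\le mM(T)\|\varphi\|_{L^2(\omega_{1+mT})}+e^{-mc/2\varepsilon}\|\varphi(1)\| .$$
For a fixed large $m$, Proposition 3.3 bounds the last term by $\|\varphi\|_{L^2(\omega_1)}$. The same proposition covers bounded times. After changing the constants, we obtain
$$
\mathcal K(\varepsilon,T)\le\varepsilon^{-C}\exp(Ce^{-\gamma T}/\varepsilon),\qquad1\le T\le1/\varepsilon . \tag{A.2}
$$

**Step 3. Removal of the power of $\varepsilon$.** Let $T=s_1+s_2+s_3$, where each $s_i$ is a constant multiple of $\log(1/\varepsilon)$. Normalize $\|\varphi\|_{L^2(\omega_T)}=1$. By (A.2), we can choose $s_1$ so that $\|\varphi(s_1)\|\le\varepsilon^{-C}$.

The set $A(Q_{k+1})$ is the disjoint union of the attractors. Hence $Q_{k+1}$ is a disjoint union of trapping regions $Q^i$, $k<i\le n$, with $A(Q^i)=\Lambda_i$. Put $\psi^i(s)=S(s)\mathbf 1_{Q^i}\varphi(s_1+s_2)$. By Proposition 5.5 and (3.1), we can choose $s_2$ so that
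$$
\Big\|\varphi(s_1+s_2+s)-\sum_i\psi^i(s)\Big\|\le\varepsilon\quad(s\ge0),\qquad\|\psi^i(0)\|\le\varepsilon^{-C}.
$$

Let $\mathcal O^i=\omega\cap\operatorname{int}Q^i$, which meets $\Lambda_i$ by (WF). By Lemma 3.2, the functions $\psi^l$ with $l\ne i$ are exponentially small on $Q^i$ during $(0,s_3)$. Therefore $\|\psi^i\|_{L^2(\mathcal O^i\times(0,s_3))}\le2$.

For $Q=Q^i$ the set $A'$ is empty, so Proposition 5.1 applies with $q=2$, $\mathcal O=\mathcal O^i$ and $K=\overline\Omega$. Choosing $s_3$ with $e^{-\gamma s_3}\le\varepsilon$, we get $\|\psi^i(s_3)\|\le C$, and hence $\|\varphi(T)\|\le C$. We have shown that $\mathcal K(\varepsilon,C_1\log(1/\varepsilon))\le C$ for some $C_1$.

**Step 4. Conclusion.** For $T\ge C_1\log(1/\varepsilon)$, estimate (1.3) follows from Step 3 and the monotonicity of the cost. For smaller $T$, decrease $\gamma$ so that $2\gamma C_1\le1$. Then
$$\log(1/\varepsilon)\le\varepsilon^{-1/2}\le e^{-\gamma T}/\varepsilon,$$
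and (1.3) follows from (A.2). ∎

## Appendix B

**Proof of Theorem 1.5.** We follow the argument of [GL, EBBM2] and track its dependence on $T$. For $\varphi_0=\mathbf 1_E$, conservation of mass gives $\|\varphi(T)\|\ge|\Omega|^{-1/2}|E|$.

(1) Suppose that $\operatorname{dist}(\Phi_tx_0,\omega)\ge2\delta$ for all $t\ge0$. Take $E=\{x\in\overline\Omega:\operatorname{dist}(x,x_0)\le\delta e^{-LT}\}$. Then $|E|\ge ce^{-dLT}$, and $\operatorname{dist}(\Phi_tE,\omega)\ge\delta$ for $t\le T$. By (3.2),
$$\|\varphi\|_{L^2(\omega_T)}\le\sqrt{T|E|}\,\exp\big(LT-\delta^2e^{-LT}/2\varepsilon\big).$$
The estimate follows.

(2) Take for $E$ the trapping region. Lemma 3.2 with $F=\overline\omega$ gives $\|\varphi\|_{L^2(\omega_T)}\le CT^{3/2}e^{-c/\varepsilon}$. ∎

**Proof of Corollary 1.6.** If $\Lambda$ is not an attractor, some point of $W^u(\Lambda)$ converges to a basic set $\Lambda'$ with $f(\Lambda')<f(\Lambda)$. Strong transversality and the inclination lemma give $W^u(\Lambda')\subset\overline{W^u(\Lambda)}$ [FH]. By induction, the closure of every unstable set contains an attractor. An open set that meets all attractors therefore satisfies (WF), and Theorem 1.4 applies.

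At $T=\frac1{2C}\log(1/\varepsilon)$, Theorem 1.5(1) gives $\mathcal K\ge\sqrt\varepsilon\exp(\varepsilon^{-1/2})$, which tends to infinity. This proves the lower bound in item 1. Item 2 follows from (F2) and Theorem 1.5(2). ∎

## Appendix C

**Proof of Proposition 3.3.** We use two weights that coincide on $\Gamma$, as in [FI, EBBM2]. An additional time-independent weight makes the drift tangent to $\Gamma$, and replaces the assumption that $\mathfrak B$ is a gradient.

**Step 1. The conjugated equation.** Choose an open set $\omega'\Subset\omega$ and $\eta\in C^\infty(\overline\Omega;[0,1])$ with $\eta=0$ on $\Gamma$ and $|\nabla\eta|\ge\delta>0$ outside $\omega'$ [FI]. In setting (M), $\eta$ is a Morse function whose critical points lie in $\omega'$. Choose a smooth $\Theta_0$ such that $b_0=b+2\nabla\Theta_0$ is tangent to $\Gamma$. For $0<t<1$, define
$$
\xi_\pm=\frac{se^{\pm\lambda\eta}}{t(1-t)},\qquad\Theta_\pm=\Theta_0+\xi_\pm-\frac{se^{2\lambda}}{t(1-t)},\qquad\psi_\pm=e^{\Theta_\pm/\varepsilon}\varphi .
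$$
We shall fix $\lambda$ large and then $s$ large, both independent of $\varepsilon$. The functions $\psi_\pm$ are smooth and vanish to infinite order at $t=0$ and $t=1$.

We drop the index $\pm$. Let $V$ be given by (3.3), and put
$$w=b+2\nabla\Theta=b_0\pm2\lambda\xi\nabla\eta,\qquad\kappa=\delta^2\lambda^2\xi,\qquad\sigma=\tfrac12(\operatorname{div}w+\kappa).$$
Then $V=\partial_t\Theta+\frac14(|w|^2-|b|^2)$. System (1.2) becomes $P_1\psi+P_2\psi=\frac12(\kappa-\operatorname{div}b)\psi$, where
$$P_1=\partial_t+w\cdot\nabla+\sigma,\qquad P_2=-\varepsilon\Delta-V/\varepsilon .$$
Hence $2\iint P_1\psi\,P_2\psi\le C_\lambda\iint\xi^2\psi^2$. Integration by parts gives
$$
\begin{aligned}
2\iint P_1\psi\,P_2\psi={}&\varepsilon\iint\big(2\nabla w(\nabla\psi,\nabla\psi)+\kappa|\nabla\psi|^2+2\psi\nabla\sigma\cdot\nabla\psi\big)\\
&+\frac1\varepsilon\iint(\partial_tV+w\cdot\nabla V-\kappa V)\psi^2+I,
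\end{aligned}
$$
with the boundary term
$$I=\int_0^1\!\!\int_\Gamma\Big(\varepsilon(w\cdot\mathbf n)|\nabla\psi|^2-2\varepsilon\,\partial_{\mathbf n}\psi\,P_1\psi-\frac1\varepsilon(w\cdot\mathbf n)V\psi^2\Big).$$

**Step 2. Interior terms.** We have $\nabla w=2\lambda^2\xi\,\nabla\eta\otimes\nabla\eta+O(\lambda\xi+1)$. So $2\nabla w+\kappa\ge\kappa/2$ as quadratic forms. Since $\nabla\sigma=O_\lambda(\xi)$, the first integral is at least $-C_\lambda\varepsilon\iint\xi\psi^2$.

Next, $V=\lambda^2\xi^2|\nabla\eta|^2+O_\lambda(\xi^2/s)$. The spatial gradient of the remainder obeys the same bound, and $\partial_tV=O_\lambda(\xi^3/s)$. Therefore
$$\partial_tV+w\cdot\nabla V-\kappa V=\lambda^4\xi^3\big(4|\nabla\eta|^4-\delta^2|\nabla\eta|^2+O(1/\lambda)+O_\lambda(1/s)\big).$$
Fix $\lambda$ and then $s$ so that this is at least $c\xi^3$ outside $\omega'$. For small $\varepsilon$, we obtain
$$
\frac c\varepsilon\iint\xi_\pm^3\psi_\pm^2+I_\pm\le\frac C\varepsilon\int_0^1\!\!\int_{\omega'}\xi_\pm^3\psi_\pm^2 . \tag{C.1}
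$$

**Step 3. Boundary terms.** On $\Gamma$, the functions $\xi$, $\psi$, $V$ and the tangential gradient $\nabla_\Gamma\psi$ do not depend on the sign. With $m=2\lambda\xi\,\partial_{\mathbf n}\eta$, we have
$$w_\pm=b_0\pm m\mathbf n,\qquad\varepsilon\partial_{\mathbf n}\psi_\pm=\tfrac12(b\cdot\mathbf n\pm m)\psi .$$
The terms containing $|\nabla_\Gamma\psi|^2$ and $V$ cancel in $I_++I_-$. What remains is
$$
I_++I_-=\int_0^1\!\!\int_\Gamma\Big(-\frac{m^2\,b\cdot\mathbf n}{\varepsilon}\psi^2-(b\cdot\mathbf n)(\partial_t+b_0\cdot\nabla_\Gamma)(\psi^2)+O(\xi^2)\psi^2\Big).
$$
After integration by parts in $t$ and on $\Gamma$, the middle term is $O(1)\psi^2$. By (H1), $-m^2\,b\cdot\mathbf n\ge c\xi^2$. Hence $I_++I_-\ge0$ for small $\varepsilon$.

**Step 4. Conclusion.** Add the two inequalities (C.1). The weights $\xi_\pm^3e^{2\Theta_\pm/\varepsilon}$ are at most $e^{C/\varepsilon}$ everywhere, and at least $e^{-C/\varepsilon}$ for $1/4\le t\le3/4$. Thus
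$$\int_{1/4}^{3/4}\|\varphi(t)\|^2\,dt\le e^{C/\varepsilon}\|\varphi\|^2_{L^2(\omega_1)} .$$
By (3.1), $\|\varphi(1)\|\le C\|\varphi(t)\|$ for $0\le t\le1$, which completes the proof. ∎
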